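# A Deterministic 3.5-Approximation Algorithm for the A Priori Capacitated Vehicle Routing Problem with Unit Demands and Arbitrary Independent Activation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the a priori capacitated vehicle routing problem (CVRP) with unit demands, the customers of a metric space must be divided in advance into subtours from a depot, each with at most $k$ customers. A random set of customers then becomes active, the subtours are shortcut to this set, and we pay their expected length. Fernstrøm and Steiner gave a $(1+k/N+\gamma)$-approximation when all $N$ customers are independently active with the same probability, where $\gamma$ is an approximation factor for the a priori TSP. The best published values of $\gamma$ give $4.1+k/N$ with randomization and $6.9+k/N$ without. They left open whether a constant factor is possible when the probabilities differ.

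We give a deterministic polynomial-time $3.5$-approximation algorithm for independent activations with arbitrary probabilities. This answers the question, and it improves both bounds even for equal probabilities. When customers have arbitrary fixed demands that may not be split, we obtain a deterministic $4.5$-approximation in the same activation model.

*Keywords:* Vehicle Routing Problem, A Priori Optimization, Approximation Algorithms, Derandomization

## 1. Introduction

In vehicle routing, customers are supplied from a depot by vehicles of limited capacity. The set of customers who need a delivery often changes from day to day, while the routes are meant to stay the same. A priori optimization models this situation: we fix one *master tour* through all potential customers, and each day we skip those who are not active.

We study the a priori CVRP of Fernstrøm and Steiner [6], in which the master tour must be feasible even if every customer is active. The returns to the depot are therefore fixed in advance. This distinguishes the problem from routing with stochastic demands [3, 7, 17], where the returns depend on the realized demands.

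The algorithm in [6] cuts an a priori TSP tour into blocks of $k$ consecutive customers, and it needs equal probabilities. To see why, place $k^2$ customers at one point, $k$ of them always active and the rest almost never. Every order is an optimal a priori TSP tour. If the order spreads the certain customers evenly, then $k$ vehicles drive every day, although one would almost always suffice.

*Related work.* The a priori TSP goes back to Jaillet [11]. For independent activations, Shmoys and Talwar [14] obtained a randomized factor of 4 by building a tour on a random sample of the customers and attaching the others to it. Van Ee and Sitters [15] improved the factor to 3.5, and van Zuylen [16] gave a deterministic factor of 6.5. The best published factors, 3.1 (randomized) and 5.9 (deterministic), are due to Blauth, Neuwohner, Puhlmann and Vygen [4]. For the a priori traveling repairman problem, Navidi, Gørtz and Nagarajan [13] extended a constant factor from equal probabilities [15] to arbitrary ones.

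For the deterministic CVRP with unit demands, tour partitioning [2, 9] turns an $\alpha$-approximate TSP tour into an $(\alpha+1)$-approximation. Blauth, Traub and Vygen [5] improved this by a small constant. Recently, Zhao and Xiao [17] reached the factor 2, using a tour obtained from weighted matroid parity.

For the a priori CVRP, the only guarantee we know of is the factor $1+k/N+\gamma$ for equal probabilities [6]. Together with [4] it gives $4.1+k/N$ in expectation and $6.9+k/N$ deterministically.

*Our results.* We prove the following theorem.

**Theorem 1.** *There is a deterministic polynomial-time $3.5$-approximation algorithm for the metric a priori CVRP with unit demands and any capacity $k$, when each customer $v$ is independently active with an arbitrary given probability $p_v$.*

The algorithm does not call an a priori TSP algorithm. For equal probabilities, the bound of [6] would need $\gamma\le 2.5-k/N$ to match it. Corollary 3.6 gives the factor $4.5$ for arbitrary unsplittable demands.

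As in [14], we sample a set of *hubs*. We connect them by the tour of Zhao and Xiao [17], whose length bound contains a negative term for the depot distances. In [17] this term pays for the returns to the depot. Our main observation is that it still does so when the tour visits only a sample, provided that each customer chooses its hub by weighing the expected detour against the hub's distance from the depot. The cancellation holds for every set of hubs, and it removes the capacity from the rest of the analysis.

Sampling with probabilities of the form $1-(1-p_v)^\sigma$, and comparing the result with the optimal solution through triangle inequalities, are ideas of Blauth et al. [4]. Their bound is verified by computer. We use a Poisson process to reach an inequality that can be checked with a calculator. Finally, we derandomize with limited independence, which Gupta, Srinivasan and Tardos [8] applied to a sampling algorithm for rent-or-buy network design. We show that here it loses only an arbitrarily small constant. The resulting running time is a polynomial of very large degree.

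## 2. Problem Description

We are given a set $V$ of $N$ customers, a depot $s\notin V$, and a metric $d_{u,v}$ on $V\cup\{s\}$. We write $d_v=d_{s,v}$, so $d_s=0$. We are also given an integer capacity $k$, which we may assume is at most $N$, and probabilities $p_v\in[0,1]$. All numbers are rational. The active set $A$ contains each $v\in V$ independently with probability $p_v$.

A *subtour* $\tau$ is a sequence of distinct customers. For $X\subseteq V$, let $\operatorname{len}(\tau,X)$ be the length of the closed walk that leaves $s$, visits $\tau\cap X$ in the order of $\tau$, and returns to $s$. By the triangle inequality, $\operatorname{len}(\tau,X)$ is nondecreasing in $X$.

A master tour $\mathcal S$ is a partition of $V$ into subtours with at most $k$ customers each. Its cost is
$$\operatorname{cost}(\mathcal S)=\sum_{\tau\in\mathcal S}E_A[\operatorname{len}(\tau,A)].$$
We fix an optimal master tour $\mathcal S_{OPT}$ and denote its cost by $OPT$. For $X\subseteq V$ we write
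$$\operatorname{dist}(v,X)=\min_{u\in X\cup\{s\}}d_{v,u},\qquad \operatorname{rad}(X)=\max_{u\in X\cup\{s\}}d_u .$$

## 3. A 3.5-Approximation Algorithm for the A Priori CVRP with Unit Demands

The algorithm uses the following result. A proof is included in Appendix B for completeness.

**Lemma 3.1** (Zhao and Xiao [17, Lemma 7]). *Given $H\subseteq V$, one can compute in deterministic polynomial time a tour $T$ through $H\cup\{s\}$ whose length $d(T)$ satisfies*
$$d(T)\le\sum_{\tau\in\mathcal P}\big(2\operatorname{len}(\tau,H)-2\operatorname{rad}(\tau)\big)$$
*for every partition $\mathcal P$ of $H$ into subtours.*

Given a set $H\subseteq V$ of hubs, we build a master tour $ALG(H)$ as follows.

1. Compute the tour $T$ of Lemma 3.1.
2. Assign each customer $v$ to a point $h(v)\in H\cup\{s\}$ that minimizes $p_v\,d_{v,h}+d_h/k$ over $h\in H\cup\{s\}$.
3. List the customers as $v_1,\dots,v_N$ in the order in which their points $h(v)$ appear on $T$, starting at $s$ and breaking ties arbitrarily.
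4. For $i=0,\dots,k-1$, form $\mathcal S_i$ by cutting the list after every $v_j$ with $j<N$ and $j\equiv i\pmod k$. Let $ALG(H)$ be the cheapest $\mathcal S_i$.

The full algorithm computes $ALG(H)$ for every $H$ in the polynomial-size list $\mathcal H$ of Lemma 3.4 below, and returns the cheapest result.

Every $\mathcal S_i$ is feasible. Its cost can be computed exactly in polynomial time: two stops $u,v$ of a subtour become consecutive with probability $p_up_v\prod_z(1-p_z)$, where $z$ ranges over the customers between them and $p_s=1$.

The analysis uses the following functions of $H$, which depend on the unknown optimal solution:
$$L(H)=\sum_{\tau\in\mathcal S_{OPT}}\operatorname{len}(\tau,H),\qquad K(H)=\sum_{\tau\in\mathcal S_{OPT}}\sum_{v\in\tau}p_v\operatorname{dist}(v,\tau\cap H),$$
$$\Phi(H)=2L(H)+2K(H).$$
Let $q_v=1-(1-p_v)^{0.7}$, and note that $0.7p_v\le q_v\le p_v$. For $\lambda\in[0,1]$, let $H_\lambda$ contain each $v$ independently with probability $\lambda q_v$.

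We begin with two lower bounds on $OPT$ in terms of $\Phi(H_\lambda)$. We then construct $\mathcal H$, and finally show that $ALG(H)$ costs at most $\Phi(H)$.

**Lemma 3.2.** $E[\Phi(H_1)]\le 3.499\,OPT$.

*Proof.* Fix $\tau=(u_1,\dots,u_r)\in\mathcal S_{OPT}$ and put $K_\tau=\sum_{v\in\tau}p_v\operatorname{dist}(v,\tau\cap H_1)$. It suffices to prove
$$2E[\operatorname{len}(\tau,H_1)]+2E[K_\tau]\le3.499\,E[\operatorname{len}(\tau,A)].\tag{1}$$
For fixed $\tau$, both sides are continuous in the probabilities, so we may assume that all $p_v<1$.

Place consecutive half-open intervals $I_1,\dots,I_r$ on the real line, where $I_i$ has length $-\ln(1-p_{u_i})$. Let $f(t)=u_i$ for $t\in I_i$, and let $f(t)=s$ elsewhere. Define
$$D(x)=\int_{\mathbb R}d_{f(t),f(t+x)}\,dt .$$
The function $D$ is even and is bounded by $2\int d_{f(t)}\,dt<\infty$. The triangle inequality gives $D(x+y)\le D(x)+D(y)$.

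Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $2.8$ on $(0,\infty)$, and set $C_j=E[D(\Gamma_j)]$. Since $\Gamma_{i+j}-\Gamma_i$ is distributed as $\Gamma_j$,
$$C_{i+j}\le C_i+C_j\qquad\text{for all }i,j\ge1.\tag{2}$$
We bound or evaluate each term of (1) using the $C_j$.

*The two lengths.* For $0<\rho\le1$, let $P_\rho$ be a Poisson process of rate $\rho$ on $\mathbb R$, and let $X_\rho=f(P_\rho)\setminus\{s\}$. This set contains each $v\in\tau$ independently with probability $1-(1-p_v)^\rho$. Thus $X_1$ is distributed as $\tau\cap A$, and $X_{0.7}$ as $\tau\cap H_1$.

Almost surely, $\operatorname{len}(\tau,X_\rho)$ is the sum of $d_{f(t),f(t')}$ over consecutive points $t<t'$ of $P_\rho$. By the Mecke formula [12, Theorem 4.1], its expectation is
$$\rho\int_{\mathbb R}E[d_{f(t),f(t+Z)}]\,dt=\rho\,E[D(Z)],$$
where $Z$ is exponential with rate $\rho$. The variable $Z$ is distributed as $\Gamma_G$, where $G\ge1$ is an independent geometric variable with parameter $\rho/2.8$. Taking $\rho=1$ and $\rho=0.7$ gives
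$$E[\operatorname{len}(\tau,A)]=\sum_{j\ge1}\tfrac5{14}\left(\tfrac9{14}\right)^{j-1}C_j,\qquad 2E[\operatorname{len}(\tau,H_1)]=\sum_{j\ge1}0.35\left(\tfrac34\right)^{j-1}C_j.\tag{3}$$

*The detours.* Since $p_v\le-\ln(1-p_v)$,
$$E[K_\tau]\le\int_{\mathbb R}E[\operatorname{dist}(f(t),X_{0.7})]\,dt .$$
Let $J$ contain each positive integer independently with probability $1/2$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. For every fixed $t$, the set $\{t+\xi_j\Gamma_j:j\in J\}$ is a Poisson process of rate $0.7$ on $\mathbb R$.

Fix a permutation $\pi$ of the positive integers, and let $j^*$ be the first of $\pi(1),\pi(2),\dots$ that lies in $J$. Then $j^*=\pi(i)$ with probability $2^{-i}$, independently of the points $\Gamma_j$ and the signs. The integrand above is at most $E[d_{f(t),f(t+\xi_{j^*}\Gamma_{j^*})}]$. Integrating over $t$, and using that $D$ is even, we get
$$2E[K_\tau]\le\sum_{i\ge1}2^{1-i}C_{\pi(i)}.$$
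We average this inequality over the identity and the transpositions $(1\,2)$ and $(1\,3)$, with weights $0.836$, $0.08$ and $0.084$. This gives
$$2E[K_\tau]\le\sum_{j\ge1}2^{1-j}C_j+0.04(C_2-C_1)+0.063(C_3-C_1).\tag{4}$$

By (3) and (4), inequality (1) follows from
$$\sum_{j\ge1}g_jC_j+0.04(C_2-C_1)+0.063(C_3-C_1)\le0,\tag{5}$$
where
$$g_j=0.35\left(\tfrac34\right)^{j-1}+\left(\tfrac12\right)^{j-1}-3.499\cdot\tfrac5{14}\left(\tfrac9{14}\right)^{j-1}.$$
Appendix A proves (5) for every bounded nonnegative sequence that satisfies (2). □

The second bound is cruder, but it holds for all sparser samples. It will absorb the error of the derandomization.

**Lemma 3.3.** *For $0<\lambda\le1$ we have $\lambda\,E[\Phi(H_\lambda)]\le5\,OPT$.*

*Proof.* Since $\lambda q_v\le p_v$, we can couple the two sets so that $H_\lambda\subseteq A$. Hence $E[L(H_\lambda)]\le OPT$.

For $v\in\tau\in\mathcal S_{OPT}$, let $v^-$ be the last customer of $H_\lambda$ before $v$ on $\tau$, or $s$ if there is none. Then $v^-$ is independent of the event $v\in H_\lambda$, and $d_{v,v^-}\ge\operatorname{dist}(v,\tau\cap H_\lambda)$. Therefore
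$$OPT\ge E[L(H_\lambda)]\ge\sum_{v\in V}\lambda q_v\,E[d_{v,v^-}]\ge0.7\lambda\,E[K(H_\lambda)].$$
The lemma follows because $2+2/0.7<5$. □

A *pattern* is a pair $(U,I)$ of disjoint subsets of $V$ with $|U|\le2$. A set $H$ *matches* the pattern if $U\subseteq H$ and $I\cap H=\emptyset$. The next lemma constructs one list of hub sets that imitates independent sampling on all patterns at once. The algorithm therefore need not know which patterns occur in $\Phi$.

**Lemma 3.4.** *For every fixed $\varepsilon\in(0,1)$, one can compute in deterministic polynomial time a list $\mathcal H$ of subsets of $V$ such that a uniformly random entry $R$ of $\mathcal H$ satisfies*
$$E[\Phi(R)]\le(1+\varepsilon)E[\Phi(H_1)]+\varepsilon\int_0^1\lambda\,E[\Phi(H_\lambda)]\,d\lambda .$$

*Proof.* We first observe that $\Phi$ is a nonnegative linear combination of indicators of patterns.

- The distance between two stops of $\tau$ is counted in $\operatorname{len}(\tau,H)$ exactly when both lie in $H\cup\{s\}$ and no customer between them lies in $H$.
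- Sort $\tau\cup\{s\}$ by distance from $v$. Then $\operatorname{dist}(v,\tau\cap H)$ is the distance from $v$ to the first element that lies in $H\cup\{s\}$. For each element, the event that it is the first is either impossible or a pattern with $|U|\le1$.

It thus suffices to prove, for every pattern,
$$P(R\text{ matches})\le(1+\varepsilon)P(H_1\text{ matches})+\varepsilon\int_0^1\lambda\,P(H_\lambda\text{ matches})\,d\lambda.\tag{6}$$

*The list.* Let $B$ be the number of partitions of a ten-element set, and put $\delta=\varepsilon/256$ and $x_0=16B/\delta$. Choose an even $\ell\ge10$ with $x_0^\ell/\ell!\le\delta(1+x_0)^{-4}$. These are constants.

Choose a prime $M\ge8N/\varepsilon$ with $M=O(N/\varepsilon)$. Round each $q_v$ to a multiple $q'_v$ of $1/M$, downwards if $q_v\le1/2$ and upwards otherwise. This can be done exactly, because $q_v\ge j/M$ if and only if $(1-p_v)^7\le(1-j/M)^{10}$. We have
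$$|q'_v-q_v|\le\tfrac1M,\qquad q'_v\le\left(1+\tfrac2M\right)q_v,\qquad 1-q'_v\le\left(1+\tfrac2M\right)(1-q_v).\tag{7}$$

Identify the customers with distinct elements of $\mathbb Z_M=\{0,\dots,M-1\}$. For each polynomial $\varphi$ over $\mathbb Z_M$ of degree at most $\ell+1$, put the set $\{v:\varphi(v)<Mq'_v\}$ into $\mathcal H$. The list has $M^{\ell+2}$ entries. The events $v\in R$ have probabilities $q'_v$ and are $(\ell+2)$-wise independent.

*The probability of missing $I$.* Fix a pattern $(U,I)$. We may assume $P(U\subseteq R)>0$, and we condition on $U\subseteq R$. The events $v\in R$ for $v\in I$ keep their probabilities and are $\ell$-wise independent. Let $Y=|I\cap R|$, and let $x=\sum_{v\in I}q'_v$ be its mean. We claim that
$$P(Y=0\mid U\subseteq R)\le\prod_{v\in I}(1-q'_v)+\frac{\delta}{(1+x)^4}.\tag{8}$$

Suppose $x\le x_0$, and let $e_j$ be the $j$-th elementary symmetric polynomial in $(q'_v)_{v\in I}$. By the Bonferroni inequalities, the left side of (8) is at most $\sum_{j=0}^{\ell}(-1)^je_j$, and the product is at least $\sum_{j=0}^{\ell-1}(-1)^je_j$. The difference is $e_\ell\le x^\ell/\ell!\le\delta(1+x)^{-4}$.

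Suppose $x>x_0$. Write $Y-x$ as a sum of centered indicators and expand $E[(Y-x)^{10}]$. A term vanishes if some customer occurs in it exactly once. For $m\ge2$, the $m$-th central moment of the indicator of $v$ is at most $q'_v$ in absolute value. Group the remaining terms by the partition of the ten factors according to their customers. Each partition has at most five parts, so it contributes at most $x^5$. Markov's inequality now bounds the left side of (8) by
$$Bx^{-5}\le\frac{16B}{x(1+x)^4}\le\frac{\delta}{(1+x)^4}.$$
This proves (8).

*Comparison with $H_\lambda$.* Let $q_U=\prod_{u\in U}q_u$. We have $(1+2/M)^N\le e^{\varepsilon/4}\le1+\varepsilon\le 2$, so (7) and (8) give
$$P(R\text{ matches})\le(1+\varepsilon)P(H_1\text{ matches})+\frac{2\delta\,q_U}{(1+x)^4}.$$
By (7) we also have $\sum_{v\in I}q_v\le x+1$. For $\lambda\le\lambda_0=1/(2(1+x))$, it follows that
$$P(H_\lambda\text{ matches})\ge\lambda^2q_U\Big(1-\lambda\sum_{v\in I}q_v\Big)\ge\frac{\lambda^2q_U}{2}.$$
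The integral in (6) is therefore at least $q_U\lambda_0^4/8=q_U/(128(1+x)^4)$. Since $2\delta=\varepsilon/128$, inequality (6) follows. □

We now bound the cost of the algorithm. This is the only lemma in which the capacity appears.

**Lemma 3.5.** *For every $H\subseteq V$ we have $\operatorname{cost}(ALG(H))\le\Phi(H)$.*

*Proof.* Fix $i$ and $A$. Consider the walk that follows $T$ from $s$ and, at each point $h\in H\cup\{s\}$, handles the customers assigned to $h$ in list order. If such a customer $v$ is active, the walk makes the detour $h,v,h$. If the list is cut after $v$, the walk then makes the detour $h,s,h$, whether or not $v$ is active.

This walk visits the active customers in list order and visits the depot at every cut. The subtours of $\mathcal S_i$, restricted to $A$, are therefore a shortcut of it. Each customer is followed by a cut for at most one of the $k$ values of $i$. Averaging over $A$ and $i$ gives
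$$\operatorname{cost}(ALG(H))\le d(T)+2\sum_{v\in V}\left(p_v\,d_{v,h(v)}+\frac{d_{h(v)}}{k}\right).\tag{9}$$

Let $v\in\tau\in\mathcal S_{OPT}$. In Step 2, $v$ could have been assigned to its nearest point in $(\tau\cap H)\cup\{s\}$. Hence
$$p_v\,d_{v,h(v)}+\frac{d_{h(v)}}k\le p_v\operatorname{dist}(v,\tau\cap H)+\frac{\operatorname{rad}(\tau\cap H)}k .$$
Since $|\tau|\le k$, the second term of (9) is at most
$$2K(H)+2\sum_{\tau\in\mathcal S_{OPT}}\operatorname{rad}(\tau\cap H).$$
Lemma 3.1, applied to the restriction of $\mathcal S_{OPT}$ to $H$, gives
$$d(T)\le2L(H)-2\sum_{\tau\in\mathcal S_{OPT}}\operatorname{rad}(\tau\cap H).$$
The sum of these two bounds is $\Phi(H)$. □

The main result now follows.

**Theorem 1.** *There is a deterministic polynomial-time $3.5$-approximation algorithm for the metric a priori CVRP with unit demands and any capacity $k$, when each customer $v$ is independently active with an arbitrary given probability $p_v$.*

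*Proof.* Use the list $\mathcal H$ for $\varepsilon=10^{-4}$. By Lemmas 3.2, 3.3 and 3.4,
$$\min_{H\in\mathcal H}\Phi(H)\le E[\Phi(R)]\le\big(3.499(1+\varepsilon)+5\varepsilon\big)OPT\le3.5\,OPT.\tag{10}$$
By Lemma 3.5, the returned master tour costs at most this much. The list has polynomial size, and each entry is processed in polynomial time. □

The enumeration is needed only for derandomization. By Lemmas 3.2 and 3.5, running Steps 1–4 once on the random set $H_1$ gives expected cost at most $3.499\,OPT$.

The same approach handles unequal demands. Suppose that each customer $v$ has a fixed demand $\omega_v\in(0,k]$, which must be delivered in one visit if $v$ is active. A master tour is now feasible if the demands of all customers of each subtour sum to at most $k$. Here we do not assume $k\le N$.

**Corollary 3.6.** *There is a deterministic polynomial-time $4.5$-approximation algorithm for the metric a priori CVRP with fixed unsplittable demands, when customers are independently active with arbitrary given probabilities.*

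*Proof.* In Step 2, minimize $p_vd_{v,h}+(\omega_v/k)d_h$. Replace Step 4 by the usual partitioning for unsplittable demands [1, 7], as follows. Lay out consecutive half-open intervals of lengths $\omega_{v_1},\dots,\omega_{v_N}$, and choose $\theta$ uniformly in $[0,k)$. Mark a customer if its interval contains a point of $\theta+k\mathbb Z$, which happens with probability $\omega_v/k$. Each marked customer forms its own subtour, and so does each maximal run of unmarked customers. This solution is feasible. There are $O(N)$ distinct outcomes, and we keep the cheapest.

In the walk of Lemma 3.5, at a marked customer $v$ we go from $h(v)$ to $s$, make the trip $s,v,s$ if $v$ is active, and return to $h(v)$. The cost is thus at most
$$d(T)+2\sum_{v\in V}\left(p_vd_{v,h(v)}+\frac{\omega_v}kd_{h(v)}\right)+2\sum_{v\in V}p_v\frac{\omega_v}kd_v .$$
Every $\tau\in\mathcal S_{OPT}$ satisfies $\sum_{v\in\tau}\omega_v/k\le1$. As in Lemma 3.5, the first two terms therefore sum to at most $\Phi(H)$. For the same reason,
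$$2\sum_{v\in\tau\cap A}\frac{\omega_v}{k}d_v\le2\operatorname{rad}(\tau\cap A)\le\operatorname{len}(\tau,A),$$
so the last term is at most $OPT$. Lemmas 3.2–3.4 do not use the capacity, so (10) still holds, and the factor is $3.5+1$. □

## 4. Conclusion

For independent activations with arbitrary probabilities, the metric a priori CVRP has a deterministic $3.5$-approximation with unit demands and a deterministic $4.5$-approximation with fixed unsplittable demands. This answers the question in [6] about constant factors in the general independent activation model.

Our algorithm is not a reduction to the a priori TSP, and we do not know whether a factor of $\gamma+1$ can be achieved for arbitrary probabilities from any $\gamma$-approximation for that problem. It would also be useful to have a deterministic algorithm with the same guarantee and a small exponent in its running time.

## Appendix A. Proof of inequality (5)

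Let $(C_j)$ be bounded and nonnegative, and let it satisfy (2). All displayed decimal values are rounded to six places. The first coefficients are:

| $j$ | $g_j$ | $j$ | $g_j$ | $j$ | $g_j$ |
|---|---|---|---|---|---|
| 1 | 0.100357 | 4 | −0.059337 | 7 | −0.010283 |
| 2 | −0.040842 | 5 | −0.040182 | 8 | −0.002169 |
| 3 | −0.069559 | 6 | −0.022895 | 9 | 0.002495 |

After adding $0.04(C_2-C_1)+0.063(C_3-C_1)$, the coefficients of $C_1$ and $C_2$ are negative. This correction and the terms with $j\le8$ therefore sum to at most
$$-10^{-4}\,(65C_3+593C_4+401C_5+228C_6+102C_7+21C_8).\tag{11}$$

For $j\ge10$, the ratio of the first term of $g_j$ to the subtracted term is $\frac{0.98}{3.499}(7/6)^{j-1}$. This exceeds 1 because $(7/6)^9>4$. Thus $g_j>0$ for all $j\ge9$.

Write each $j\ge9$ as $r+4m$ with $r\in\{9,10,11,12\}$ and $m\ge0$. By (2) we have $C_j\le C_r+mC_4$, so
$$\sum_{j\ge9}g_jC_j\le\sum_{r=9}^{12}F_rC_r+WC_4,\qquad F_r=\sum_{m\ge0}g_{r+4m},\qquad W=\sum_{r=9}^{12}\sum_{m\ge0}m\,g_{r+4m}.$$
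A term $c\,z^{j-1}$ of $g_j$ contributes $cz^{r-1}/(1-z^4)$ to $F_r$ and $cz^{12}/((1-z)(1-z^4))$ to $W$. The contributions are:

| | $z=3/4$ | $z=1/2$ | $z=9/14$ | total |
|---|---|---|---|---|
| $F_9$ | 0.051258 | 0.004167 | −0.043958 | 0.011467 |
| $F_{10}$ | 0.038443 | 0.002083 | −0.028259 | 0.012268 |
| $F_{11}$ | 0.028833 | 0.001042 | −0.018166 | 0.011708 |
| $F_{12}$ | 0.021624 | 0.000521 | −0.011678 | 0.010467 |
| $W$ | 0.064873 | 0.000521 | −0.021021 | 0.044373 |

Hence
$$\sum_{j\ge9}g_jC_j\le10^{-4}(115C_9+123C_{10}+118C_{11}+105C_{12}+444C_4).$$
Using (2) again,
$$\begin{aligned}
115C_9&\le50(C_3+C_6)+65(C_4+C_5),\\
123C_{10}&\le60(C_4+C_6)+63(C_5+C_5),\\
118C_{11}&\le118(C_5+C_6),\\
105C_{12}&\le85(C_5+C_7)+20(C_4+C_8).
\end{aligned}$$
It follows that
$$\sum_{j\ge9}g_jC_j\le10^{-4}(50C_3+589C_4+394C_5+228C_6+85C_7+20C_8).$$
Adding (11) leaves no positive coefficient, which proves (5). □

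## Appendix B. Proof of Lemma 3.1

This is the argument of Zhao and Xiao [17], written without copies of the vertices. We use the following theorem of Iwata and Kobayashi [10]. Given weighted pairs of vectors over $GF(2)$, one can find in deterministic polynomial time a minimum-weight set of pairs whose vectors together form a basis of the space, if such a set exists. Negative weights cause no difficulty, since all such sets have the same size.

Assume $H\neq\emptyset$, and take a space with basis $\{a_u,b_u:u\in H\}$. For distinct $u,v\in H$, introduce three pairs:

- an *edge* pair $\{a_u+a_v,\ b_u+b_v\}$ of weight $2d_{u,v}$;
- a *start* pair $\{a_u,a_v\}$ of weight $2d_u+2d_v$;
- a *turn* pair $\{b_u,b_v\}$ of weight $d_{u,v}-d_u-d_v$.

For each $u\in H$, also introduce a *single* pair $\{a_u,b_u\}$ of weight $2d_u$. A set of pairs forms a basis exactly when its edge pairs form a forest on $H$ and, for each component $Q$ of this forest, the other pairs contain exactly one vector $a_x$ and exactly one vector $b_y$ with $x,y\in Q$, counted with multiplicity.

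*A basis gives a tour of length at most its weight.* For each component $Q$, add the edge $sx$ to its tree, and double all edges off the path from $s$ to $y$. This gives a walk from $s$ to $y$ through all of $Q$. Its length is at most $2d(Q)+2d_x-d_y$, where $d(Q)$ is the length of the tree on $Q$.

If $b_y$ belongs to a turn pair $\{b_y,b_{y'}\}$, join the two corresponding walks by the edge $yy'$. If it belongs to a single pair, close the walk by the edge $ys$. The resulting closed walks contain $s$ and cover $H$, and their total length is at most the weight of the basis. Concatenating and shortcutting them gives $T$.

*A partition $\mathcal P$ gives a basis of weight at most the claimed bound.* For a subtour with one customer $u$, take its single pair, which has weight $2d_u=2\operatorname{len}(\tau,H)-2\operatorname{rad}(\tau)$.

For $\tau=(u_1,\dots,u_r)$ with $r\ge2$, choose $i<r$ such that $u_i$ or $u_{i+1}$ is a customer of $\tau$ farthest from $s$. Take the start pair of $u_1,u_r$, the turn pair of $u_i,u_{i+1}$, and the edge pairs of all other consecutive customers. By the triangle inequality, their total weight is
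$$2\operatorname{len}(\tau,H)-d_{u_i,u_{i+1}}-d_{u_i}-d_{u_{i+1}}\le2\operatorname{len}(\tau,H)-2\operatorname{rad}(\tau).$$
The pairs chosen for all subtours form a basis. A minimum-weight basis therefore yields the required tour. □
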